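# The limits of path coupling without contraction for single-site chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

A non-expansive path coupling ($\beta\le1$) proves rapid mixing when it is supplemented by a lower bound on variance. We determine what supplement is needed for chains which update one of $n$ sites at a time, when the metric is Hamming distance and some configurations may be infeasible. For reversible chains with at most $q$ spins per site, we show that the spectral gap is determined, up to a factor $O(q^2n^3)$, by functions of a single site. Some condition is unavoidable: we construct an ergodic, non-expansive Glauber dynamics on a path, with three spins, whose mixing time is exponential. With two spins no variance condition is needed, provided the chain is irreducible on the feasible states and every feasible flip has inverse polynomial probability.

*Key words:* Markov chain, path coupling, Glauber dynamics, spectral gap, hard constraints

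## 1 Introduction

Path coupling [5] reduces the analysis of a Markov chain to pairs of neighbouring states. If their expected distance merely fails to increase, one must also show that the distance fluctuates. Bordewich and Dyer [3] proved that the fluctuation can be arranged whenever each state can move directly towards each of its neighbours.

Their condition fails in a common situation. To use Hamming distance for a system with hard constraints, one extends the chain to the infeasible configurations, and a feasible state cannot move towards an infeasible neighbour. In [3, Section 5] two such chains are treated by separate arguments, which bound the variance over several steps. The authors note the difficulty of finding a general statement.

Later work has not, to our knowledge, supplied one. Münch and Salez [13] sharpened the bound of [3], but for transition distance, where a direct move always exists. Dyer, Goldberg and Jerrum [6] treated certain equality cases of Dobrushin's condition under further hypotheses on the influences. Jonasson [9] allows slight expansion, but assumes a variance bound.

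We show that the obstacle is real. Non-expansion and ergodicity do not imply rapid mixing, even for a nearest-neighbour system on a path with three spins. In our example one site changes its spin exponentially rarely. Our main theorem says that, for reversible single-site chains, every obstruction can be seen in this way at a single site. This gives a necessary and sufficient condition for an inverse polynomial spectral gap.

Section 2 gives the background and states the results. Section 3 contains the example. In Section 4 we prove the main theorem and give two applications. Section 5 shows that there is no such example with two spins.

## 2 Background and results

### 2.1 A review of non-expansive path coupling

Let $V=\{1,\dots,n\}$ be a set of sites, and let site $i$ have a set $K_i$ of at most $q$ spins. Let $\mathrm d$ be Hamming distance on $\mathcal X=\prod_iK_i$, and write $x^{i,a}$ for $x$ with its $i$th spin replaced by $a$. A Markov chain $\mathcal M$ on $\mathcal X$, with transition matrix $P$, is *single-site* if each transition changes at most one spin.

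We write $\beta\le1$ if every pair of states at distance 1 has a one-step coupling with expected distance at most 1. Composing these along geodesics gives a coupling under which the expected distance does not increase for any pair [5]. Let $P_i(x,\cdot)$ be the distribution of the $i$th spin after one step from $x$, and put
$$\delta_i(x,y)=\mathrm{d_{TV}}(P_i(x,\cdot),P_i(y,\cdot)).$$
Coupled copies disagree at $i$ with probability at least $\delta_i(x,y)$. So $\beta\le1$ implies
$$\sum_{i\in V}\delta_i(x,y)\le \mathrm d(x,y)\qquad\text{for all }x,y. \tag{1}$$

As in [3], the *$r$-step variance* $\sigma_r^2$ of a coupling is the minimum of $\mathbb E[(\mathrm d(X_r,Y_r)-\mathrm d(x,y))^2]$ over starting states $x\ne y$. The mixing time $\tau(\varepsilon)$ is the time needed to come within total variation distance $\varepsilon$ of stationarity from the worst start. The *lazy* chain has matrix $(P+I)/2$.

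We say that $\mathcal M$ has *heat-bath form* if, from every $x\in\mathcal X$, it chooses $i$ uniformly and redraws $x_i$ from a distribution $\mu_i(x)$ which does not depend on $x_i$. The *influence* on $i$ of changing $x$ to $y$ is $\mathrm{d_{TV}}(\mu_i(x),\mu_i(y))$. By maximal coupling, such a chain has $\beta\le1$ if every change of one spin has total influence at most 1.

We use the theorem of Bordewich and Dyer in the following form, which is given by [13, Corollary 1].

**Theorem 1.** *Suppose an irreducible chain has $\beta\le1$ for transition distance, that is, for distance in its transition graph. If this graph has diameter $D$, and each of its edges has probability at least $p$, then the lazy chain has $\tau(1/4)\le320D^2/p$.*

### 2.2 Our results

Our first result shows that Theorem 1 has no analogue for Hamming distance, and that taking several steps at a time does not help.

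**Theorem 2.** *For every $n\ge3$ there is a nearest-neighbour chain of heat-bath form on the $n$-vertex path, with at most three spins per site, such that*

*(i) $\beta\le1$, and all non-zero transition probabilities are at least $1/(5n)$;*

*(ii) from every state it converges to the same distribution $\pi$, for which it is reversible;*

*(iii) $\tau(1/4)\ge2^{n-4}$, even for starting states in the support of $\pi$;*

*(iv) every non-expansive coupling has $\sigma_r^2\le32rn2^{-n}$ for all $r$.*

Now let $\mathcal M$ be reversible with respect to a distribution $\pi$. We call its support $\Omega$ the set of *feasible* states, and assume $|\Omega|\ge2$. The Dirichlet form and spectral gap are
$$\mathcal E(f)=\tfrac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2,\qquad \lambda=\min_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f},$$
where $f$ ranges over non-constant functions on $\Omega$. Let $\gamma_u$ be the same minimum taken over functions of $x_u$ alone, with $\gamma_u=\infty$ if $x_u$ is constant on $\Omega$. Equivalently, $\gamma_u$ is the spectral gap of the matrix
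$$Q_u(a,b)=\mathbb E_\pi[P_u(x,b)\mid x_u=a],$$
which has at most $q$ rows. We call $\gamma=\min_u\gamma_u$ the *one-site gap*.

**Theorem 3.** *Let $\mathcal M$ be a reversible single-site chain with $\beta\le1$ for Hamming distance. Then*
$$\frac{\gamma}{866\,q^2n^3}\le\lambda\le\gamma .$$

We assume no interaction graph, no lower bound on transition probabilities, and no connectivity of $\Omega$ when some spins are held fixed.

If $\lambda>0$, the lazy chain on $\Omega$ satisfies
$$(2/\lambda-1)\log\frac1{2\varepsilon}\le\tau(\varepsilon)\le\Big\lceil\frac2\lambda\log\frac1{\varepsilon\pi_{\min}}\Big\rceil,$$
where $\pi_{\min}=\min_{x\in\Omega}\pi(x)$ [11, Chapter 12]. So when $q$ and $\log\pi_{\min}^{-1}$ are polynomial in $n$, the lazy version of a chain in Theorem 3 mixes rapidly on $\Omega$ *if and only if* $1/\gamma$ is polynomial.

Finally, three spins are necessary in Theorem 2. Reversibility is not required here.

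**Theorem 4.** *Let $\mathcal M$ be a single-site chain on $\{0,1\}^n$ with $\beta\le1$ for Hamming distance. Let $\Omega$ be a closed communicating class, and suppose $P(x,y)\ge p>0$ whenever $x,y\in\Omega$ differ at one site. Then the lazy chain on $\Omega$ has $\tau(1/4)\le320n^4/p$. If $\mathcal M$ has heat-bath form then $\tau(1/4)\le320n^2/p$, and this order can be attained.*

## 3 An illustrative example

Here we prove Theorem 2. Let $m=n-2$, and denote the spins along the path by $v,u,z_1,\dots,z_m$, where
$$v\in\{A,B\},\qquad u\in\{A,B,C\},\qquad z_i\in\{0,1\}.$$
Put $z_{m+1}=1$. Put $z_0=1$ if $u=C$, and $z_0=0$ otherwise. Let $\alpha_i=\frac12$ for odd $i$ and $\alpha_i=\frac45$ for even $i$. The chain chooses a site uniformly and updates it as follows.

- The spin $v$ copies $u$ if $u\ne C$. Otherwise it is uniform on $\{A,B\}$.
- The spin $u$ becomes $C$ with probability $z_1/5$. Otherwise it copies $v$.
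- The spin $z_i$ copies $z_{i-1}$ with probability $\alpha_i$. Otherwise it copies $z_{i+1}$.

In every configuration, feasible or not, the influences are bounded as follows.

| Change | On left neighbour | On right neighbour |
|---|---|---|
| $v$ | none | $1$ |
| $u$, between $A$ and $B$ | $1$ | $0$ |
| $u$, to or from $C$ | $1/2$ | $1/2$ |
| $z_1$ | $1/5$ | $4/5$ |
| $z_i$, $i\ge2$ | $1-\alpha_{i-1}$ | $\alpha_{i+1}$ |

Every row sums to 1, so $\beta\le1$. Every possible outcome of an update has probability at least $\frac15$. This gives (i).

Let $\Omega$ consist of the states with $u\in\{v,C\}$ and $z_0\le z_1\le\dots\le z_m$. Give such a state weight $\frac14$ if $u=C$. Otherwise give it weight $4^{\lfloor k/2\rfloor}$, where $k$ is the number of zeros among $z_1,\dots,z_m$. Let $\pi$ be proportional to these weights.

On $\Omega$, the three rules draw from the conditional distributions of $\pi$. So $\Omega$ is closed, and the chain on it is reversible and aperiodic. Its transition graph is a path, consisting of two arms $u=v=A$ and $u=v=B$ joined through the two states with $u=C$. Any configuration can reach $\Omega$: let $z_m,\dots,z_1$ in turn copy their right neighbours, and then update $u$. This gives (ii).

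Now let $x=(A,A,0,\dots,0)$ and $y=(B,B,0,\dots,0)$. Each has weight at least $2^{n-3}$. Since $\pi$ is stationary,
$$\Pr\nolimits_x(u=C\text{ at time }t)\le\pi(u=C)/\pi(x)\le2^{2-n}.$$
The chain therefore leaves the arm of $x$ by time $t$ with probability at most $t2^{2-n}$. As $\pi(v=B)=\frac12$, we obtain (iii).

Copies started at $x$ and $y$ stay at distance at least $2=\mathrm d(x,y)$ until one leaves its arm. So the negative part of $\mathrm d(X_r,Y_r)-2$ has expectation at most $16r2^{-n}$. By non-expansion, so does the positive part. Since $|\mathrm d(X_r,Y_r)-2|\le n$, we obtain (iv). □

Both arms drift away from their junction. Hamming distance does not register this as expansion, because the same sites record the position along either arm.

**Remark 5.** A simpler chain shows that some dependence on $n$ is needed in Theorem 3. Take only binary spins $z_1,\dots,z_n$, fix $z_0=0$ and $z_{n+1}=1$, and let a uniformly chosen site copy a uniformly chosen neighbour. Then $\beta\le1$, and $\pi$ is uniform on the $n+1$ non-decreasing sequences.

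Each $z_i$ has $\mathcal E(z_i)=1/(2n(n+1))$, so $\gamma\ge2/(n(n+1))$. The function $\sum_iz_i$ has Dirichlet form $1/(2(n+1))$ and variance $n(n+2)/12$. Hence
$$\lambda\le\frac6{n(n+1)(n+2)}\le\frac{3\gamma}{n+2}.$$
Thus the best exponent of $n$ in Theorem 3 lies between 1 and 3. We have not determined it. Since $p=1/(2n)$, this chain also attains the order $n^2/p$ in Theorem 4.

## 4 Main Theorem

The proof reveals the sites one at a time. We first show that non-expansion survives when sites are averaged out. We then bound the variance contributed by each newly revealed site.

Averaged chains are standard in decomposition arguments [8]. The use of couplings to bound solutions of a Poisson equation comes from [4,15], and was applied to conditioned spin systems in [2,12]. Those papers require the coupled distance to decay, whereas here the copies need never meet. Lemma 7 and Theorem 3 are analogous to two facts about log-concave measures: their marginals are log-concave [14], and linear functions determine their spectral gap up to a factor polynomial in the dimension [10].

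It is convenient to work with the distributions $P_i$ directly. A *system* consists of a set $\Omega\subseteq\mathcal X$, a positive distribution $\pi$ on $\Omega$, and distributions $P_i(x,\cdot)$ on $K_i$ for $x\in\Omega$ and $i\in V$. We require that (1) holds on $\Omega$, and that whenever $P_i(x,a)>0$,
$$x^{i,a}\in\Omega\quad\text{and}\quad\pi(x)P_i(x,a)=\pi(x^{i,a})P_i(x^{i,a},x_i).$$
Its Dirichlet form is $\mathcal E=\sum_i\mathcal E_i$, where
$$\mathcal E_i(f)=\tfrac12\sum_{x,a}\pi(x)P_i(x,a)\big(f(x)-f(x^{i,a})\big)^2.$$
The chain in Theorem 3 gives a system with the same Dirichlet form. We write $\nu(f)$ for the mean of $f$ under a distribution $\nu$.

Fix $U\subseteq V$ and let $m=n-|U|$. In the *pinned process*, which runs in continuous time, the spins in $U$ are held fixed and each site $i\notin U$ is redrawn from $P_i(x,\cdot)$ at rate 1. We couple two copies by using the same clocks and a maximal coupling at every update.

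**Lemma 6.** *For coupled pinned processes started at $x$ and $y$,*
$$\int_0^t\mathbb E\sum_{i\in U}\delta_i(X_r,Y_r)\,dr\le m+t\,\mathrm d(x_U,y_U).$$

*Proof.* By (1),
$$\frac{d}{dr}\mathbb E\,\mathrm d(X_r,Y_r)=\mathbb E\sum_{i\notin U}\big(\delta_i(X_r,Y_r)-\mathbb 1_{X_r(i)\ne Y_r(i)}\big)\le \mathrm d(x_U,y_U)-\mathbb E\sum_{i\in U}\delta_i(X_r,Y_r).$$
Now integrate, noting that the distance can fall by at most $m$. □

Let $\pi^U$ be the distribution of $x_U$. For $s$ in its support, let $\pi_s=\pi(\cdot\mid x_U=s)$. The *projection* onto $U$ has distribution $\pi^U$ and updates
$$P_i^U(s,a)=\pi_s(P_i(\cdot,a))\qquad(i\in U).$$
Its Dirichlet form $\mathcal E^U$ is the restriction of $\mathcal E$ to functions of $x_U$. In particular, projection preserves $\gamma_u$ for $u\in U$.

**Lemma 7.** *Every projection of a system is a system.*

*Proof.* The condition on positive $P_i^U(s,a)$ follows by summing the corresponding condition over the states with $x_U=s$. For (1), start the coupled pinned processes from $\pi_s$ and $\pi_{s'}$. Both are stationary. Convexity of total variation distance and Lemma 6 give
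$$\sum_{i\in U}\mathrm{d_{TV}}\big(P^U_i(s,\cdot),P^U_i(s',\cdot)\big)\le m/t+\mathrm d(s,s').$$
Let $t\to\infty$. □

Next we show that averaging a function does not increase its Dirichlet form by much.

**Lemma 8.** *Let $f:\Omega\to\mathbb R$.*

*(i) If $F(s)=\pi_s(f)$, then $\mathcal E^U(F)\le(1+4m)\mathcal E(f)$.*

*(ii) If $|U|=1$ and $F(s)=\pi_s(f^2)^{1/2}$, then $\mathcal E^U(F)\le2qn\,\mathcal E(f)$.*

*Proof.* The case $m=0$ is immediate, so assume $m\ge1$. Fix $s$, and let $L$ be the generator of the pinned process on $\{x\in\Omega:x_U=s\}$. It is self-adjoint with respect to $\pi_s$. Write $\mathcal D_s(f,g)=-\pi_s(fLg)$ and $\mathcal D_s(f)=\mathcal D_s(f,f)$. Then
$$\sum_s\pi^U(s)\mathcal D_s(f)=\sum_{i\notin U}\mathcal E_i(f).$$

A *move* from $s$ is a pair $\xi=(i,a)$ with $i\in U$, $a\ne s_i$ and $P_i^U(s,a)>0$. Put $\kappa_\xi=P_i(\cdot,a)$ and $Q_\xi=\pi_s(\kappa_\xi)$.

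For any set $J$ of moves, the values of $\sum_{\xi\in J}\kappa_\xi$ at $x$ and $y$ differ by at most $\sum_{i\in U}\delta_i(x,y)$. So by Lemma 6 the function
$$\int_0^te^{rL}\sum_{\xi\in J}(\kappa_\xi-Q_\xi)\,dr$$
has oscillation (maximum minus minimum) at most $m$. It has mean zero, so it is bounded uniformly in $t$. The integrand therefore has no component in $\ker L$, and the integral converges as $t\to\infty$. We obtain functions $\chi_\xi$ with
$$-L\chi_\xi=\kappa_\xi-Q_\xi,\qquad\pi_s(\chi_\xi)=0,\qquad\operatorname{osc}\Big(\sum_{\xi\in J}\chi_\xi\Big)\le m\ \text{ for every }J. \tag{2}$$

Let $F(s,\xi)$ be defined like $F(s)$, but with $\pi_s$ replaced by the distribution $\pi_{s,\xi}=\kappa_\xi\pi_s/Q_\xi$. We claim that
$$R_s:=\sum_\xi Q_\xi\big(F(s,\xi)-F(s)\big)^2\le c\,\mathcal D_s(f), \tag{3}$$
with $c=2m$ in case (i) and $c=(q-1)m$ in case (ii).

In case (i), consider the symmetric matrix $\Gamma_{\xi\zeta}=\mathcal D_s(\chi_\xi,\chi_\zeta)=\pi_s(\kappa_\xi\chi_\zeta)$. Applying (2) separately to the positive and negative entries of a row gives $\sum_\zeta|\Gamma_{\xi\zeta}|\le2mQ_\xi$. Put $t_\xi=F(s,\xi)-F(s)$ and $\chi=\sum_\xi t_\xi\chi_\xi$. Then
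$$\mathcal D_s(\chi)\le\sum_{\xi,\zeta}|\Gamma_{\xi\zeta}|\,\frac{t_\xi^2+t_\zeta^2}2\le2mR_s.$$
Also $Q_\xi t_\xi=\mathcal D_s(\chi_\xi,f)$. Hence $R_s=\mathcal D_s(\chi,f)\le(2mR_s\mathcal D_s(f))^{1/2}$, which gives (3).

In case (ii), fix $\xi$ and put $A=\pi_s(\kappa_\xi f^2)$ and $B=Q_\xi\pi_s(f^2)$. For any positive function $w$ we have the standard inequality $\mathcal D_s(f)\ge\mathcal D_s(f^2/w,w)$, which follows from
$$(f(x)-f(y))^2\ge\Big(\frac{f(x)^2}{w(x)}-\frac{f(y)^2}{w(y)}\Big)(w(x)-w(y)).$$
For $r>0$, apply it with $w=r+\chi_\xi-\min\chi_\xi$ and with $w=r+\max\chi_\xi-\chi_\xi$. Both take values in $[r,r+m]$, so
$$\mathcal D_s(f)\ge\sup_{r>0}\max\Big\{\frac A{r+m}-\frac Br,\ \frac B{r+m}-\frac Ar\Big\}=\frac{(\sqrt A-\sqrt B)^2}m.$$
The last numerator is the term of $R_s$ indexed by $\xi$. There are at most $q-1$ moves, so (3) follows.

Finally, let $\xi=(i,a)$ lead from $s$ to $s'$, and let $\xi'$ be the reverse move. By reversibility, $x\mapsto x^{i,a}$ carries $\pi_{s,\xi}$ to $\pi_{s',\xi'}$. So in both cases
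$$\big(F(s,\xi)-F(s',\xi')\big)^2\le\sum_x\pi_{s,\xi}(x)\big(f(x)-f(x^{i,a})\big)^2.$$
Pass from $F(s)$ to $F(s')$ through $F(s,\xi)$ and $F(s',\xi')$. Minkowski's inequality with weights $\frac12\pi^U(s)Q_\xi$, together with (3), gives
$$\mathcal E^U(F)^{1/2}\le\Big(\sum_{i\in U}\mathcal E_i(f)\Big)^{1/2}+2\Big(\frac c2\sum_{i\notin U}\mathcal E_i(f)\Big)^{1/2}\le\big((1+2c)\mathcal E(f)\big)^{1/2}.$$
Both parts follow. □

The next lemma compares the system with a complete resampling of one site. Its proof uses (1) in the following way: if two spins at $u$ are unlikely to be brought into agreement, then they must affect the other sites almost identically.

**Lemma 9.** *In any system on $n$ sites, for every function $g$ and every site $u$ with $\gamma_u>0$,*
$$\mathbb E_\pi\operatorname{Var}(g\mid x_{V\setminus\{u\}})\le\frac{866\,q^2n}{\gamma_u}\,\mathcal E(g).$$

*Proof.* We may assume that $x_u$ is not constant. Write states as $(z,a)$, where $a$ is the spin at $u$. Let $\pi(z)$ be the marginal probability of $z$, and let $\rho_z$ be the conditional distribution of $a$ given $z$. Set $g=0$ outside $\Omega$. For each spin $b$, define a function $h_b$ on $\Omega$ by
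$$h_b(z,a)=\sqrt{\rho_z(b)}\;G_z(a,b),\qquad\text{where }G_z(a,b)=g(z,a)-g(z,b).$$
We first show that
$$\sum_b\mathcal E(h_b)\le433\,\mathcal E(g). \tag{4}$$

For distinct states $(z,a),(z,b)\in\Omega$, inequality (1) says that
$$\sum_{i\ne u}\delta_i((z,a),(z,b))\le\sum_e\min\{P_u((z,a),e),P_u((z,b),e)\}.$$
Since $G_z(a,b)^2\le2G_z(a,e)^2+2G_z(b,e)^2$, it follows that
$$R:=\sum_{z,a,b}\pi(z)\rho_z(a)\rho_z(b)\,G_z(a,b)^2\sum_{i\ne u}\delta_i((z,a),(z,b))\le8\,\mathcal E_u(g). \tag{5}$$

Directly from the definition, $\sum_b\mathcal E_u(h_b)=\mathcal E_u(g)$. For the other sites, take $z,z'$ differing only at some $i\ne u$. Let
$$w(a)=\pi(z,a)P_i((z,a),z'_i),$$
with $w(a)=0$ if $(z,a)\notin\Omega$. This is symmetric in $z$ and $z'$. Suppose $W=\sum_aw(a)>0$, and put $\theta=w/W$. Abbreviate $\rho_z,G_z$ to $\rho,G$, and $\rho_{z'},G_{z'}$ to $\rho',G'$. The unordered pair $\{z,z'\}$ contributes to the left side of (4) the amount
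$$W\sum_{a,b}\theta(a)\Big(\sqrt{\rho(b)}\,G(a,b)-\sqrt{\rho'(b)}\,G'(a,b)\Big)^2\le3W(I+I'+J).$$
Here
$$I=\sum_{a,b}\theta(a)|\rho(b)-\theta(b)|\,G(a,b)^2,\qquad J=\sum_{a,b}\theta(a)\theta(b)\big(G(a,b)-G'(a,b)\big)^2,$$
and $I'$ is defined like $I$ with $\rho',G'$. To see this, pass through $\sqrt{\theta(b)}\,G(a,b)$ and $\sqrt{\theta(b)}\,G'(a,b)$, and use $(\sqrt\rho-\sqrt\theta)^2\le|\rho-\theta|$.

The quantity $J$ is twice the variance of $g(z,\cdot)-g(z',\cdot)$ under $\theta$. Therefore $WJ$, summed over all unordered pairs, is at most $2\sum_{i\ne u}\mathcal E_i(g)$.

To bound $I$, put $\omega(a,b)=\theta(a)\rho(b)-\theta(b)\rho(a)$. Then
$$\rho(b)-\theta(b)=\sum_e\omega(e,b),\qquad\theta(a)\omega(e,b)=\theta(e)\omega(a,b)+\theta(b)\omega(e,a).$$
For each $e$, at least one of $|G(e,b)|$ and $|G(e,a)|$ is at least $|G(a,b)|/2$. Using the second identity in the latter case, we find that
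$$\theta(a)|\omega(e,b)|G(a,b)^2\le4\theta(a)|\omega(e,b)|G(e,b)^2+\theta(e)|\omega(a,b)|G(a,b)^2+4\theta(b)|\omega(e,a)|G(e,a)^2.$$
Summing over $a,b,e$ gives $I\le9\sum_{a,b}|\omega(a,b)|G(a,b)^2$.

Now $\omega(a,b)=0$ if $\rho(a)\rho(b)=0$. Otherwise
$$W|\omega(a,b)|=\pi(z)\rho(a)\rho(b)\,\big|P_i((z,a),z'_i)-P_i((z,b),z'_i)\big|.$$
The last factor sums over $z_i'$ to at most $2\delta_i((z,a),(z,b))$. So $W(I+I')$, summed over all unordered pairs, is at most $18R$. By (5),
$$\sum_b\mathcal E(h_b)\le(1+3\cdot18\cdot8)\,\mathcal E_u(g)+6\sum_{i\ne u}\mathcal E_i(g),$$
which proves (4).

Let $\nu$ be the distribution of $x_u$. For $a,b$ in its support, put
$$F_b(a)=\mathbb E_\pi[h_b^2\mid x_u=a]^{1/2},\qquad H(a,b)=F_b(a)/\sqrt{\nu(b)}.$$
Then
$$\nu(a)\nu(b)H(a,b)^2=\sum_z\pi(z)\rho_z(a)\rho_z(b)G_z(a,b)^2.$$
Thus $H$ is symmetric and vanishes on the diagonal. Under $\nu\otimes\nu$ we have $\mathbb EH^2=2\,\mathbb E_\pi\operatorname{Var}(g\mid z)$.

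The diagonal has probability at least $1/q$, so Cauchy–Schwarz gives $(\mathbb EH)^2\le(1-1/q)\mathbb EH^2$. That is, $\mathbb EH^2\le q\operatorname{Var}H$. Next, the Efron–Stein inequality and the symmetry of $H$ give
$$\operatorname{Var}H\le2\sum_b\nu(b)\operatorname{Var}_\nu H(\cdot,b)=2\sum_b\operatorname{Var}_\nu F_b.$$
By the definition of $\gamma_u$ and Lemma 8(ii), $\operatorname{Var}_\nu F_b\le2qn\,\mathcal E(h_b)/\gamma_u$. Combining these bounds with (4) proves the lemma. □

*Proof of Theorem 3.* The upper bound is immediate from the definitions. For the lower bound we may assume $\gamma>0$.

Given $f$, let $U_k=\{1,\dots,k\}$ and $f_k=\mathbb E_\pi[f\mid x_{U_k}]$. By Lemma 7 we may apply Lemma 9 to the projection onto $U_k$, with $u=k$ and $g=f_k$. Orthogonality of the increments $f_k-f_{k-1}$, and then Lemma 8(i), give
$$\operatorname{Var}_\pi f=\sum_{k=1}^n\mathbb E_\pi\operatorname{Var}(f_k\mid x_{U_{k-1}})\le\frac{866q^2}{\gamma}\sum_{k=1}^nk\,\mathcal E^{U_k}(f_k)\le\frac{866q^2}\gamma\,\mathcal E(f)\sum_{k=1}^nk\big(1+4(n-k)\big).$$
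The last sum equals $(4n^3+3n^2-n)/6\le n^3$. □

**Remark 10.** Neither non-expansion nor the restriction to single-site moves can be dropped, even when $\pi$ is uniform on $\{0,1\}^2$. For the first, give flips into and out of $11$ probability $\varepsilon$, and the other flips probability $\frac14$. For the second, exchange the two spins with probability $\frac12$, redraw a random spin uniformly with probability $\varepsilon$, and otherwise do nothing. In both cases $\gamma$ is bounded away from zero while $\lambda=O(\varepsilon)$.

### 4.1 Application: Permissive spin systems

Let $G$ be a graph on $V$ of maximum degree $\Delta$, and let
$$\pi(x)\propto\prod_{i\in V}w_i(x_i)\prod_{ij\in E(G)}w_{ij}(x_i,x_j).$$
Suppose the site weights lie in $[\eta,1]$ and the edge weights in $\{0\}\cup[\eta,1]$, where $\eta>0$. Call $\pi$ *permissive* if, whatever the spins of its neighbours, each site has a spin giving all its edges non-zero weight. Proper colourings with more than $\Delta$ colours are an example. Sites may still be frozen in feasible states.

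**Corollary 11.** *Let $\pi$ be permissive. Let $\mathcal M$ be a single-site chain, reversible for $\pi$ and irreducible on $\Omega$, in which $P_u(x,\cdot)$ depends only on the spins at $u$ and its neighbours. Suppose $\beta\le1$, and every possible transition between distinct states has probability at least $p$. Then $\lambda\ge cp/n^3$, where $c>0$ depends only on $\Delta$, $q$ and $\eta$.*

*Proof.* Take a pattern of spins on $u$ and its neighbours which occurs in some feasible state. Given any $x\in\Omega$, write this pattern into $x$. Then give the sites at distance two from $u$, in turn, spins compatible with their current neighbours.

The result is feasible, and differs from $x$ only within a fixed set of at most $k=\Delta^2+1$ sites. This map is at most $q^k$-to-one, and multiplies the weight by at least $\eta^{k(\Delta+1)}$. So the pattern has probability at least $c_0=(\eta^{\Delta+1}/q)^k$.

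It follows that $\pi(x_u=a)Q_u(a,b)\ge c_0p$ whenever $a\ne b$ and $Q_u(a,b)>0$. Also $Q_u$ is irreducible, since $\mathcal M$ is. Given a function $\varphi$ of $x_u$, join its minimum to its maximum by fewer than $q$ transitions of $Q_u$. Cauchy–Schwarz gives
$$\operatorname{Var}\varphi\le(\operatorname{osc}\varphi)^2\le q\,\mathcal E(\varphi)/(c_0p).$$
Hence $\gamma\ge c_0p/q$, and Theorem 3 applies. □

**Remark 12.** This is a general statement of the kind sought in [3, Section 5]. For fixed $\Delta$ it includes the chain on $2\Delta$-colourings treated there, although special arguments give better bounds for that chain. It does not cover Vigoda's flip chain, which changes several sites at once.

### 4.2 Application: Testing for rapid mixing

Bhatnagar, Bogdanov and Mossel [1] showed that it is coNP-hard to distinguish mixing times which differ by a polynomial factor. Their reduction uses reversible single-site chains on $\{0,1\}^n$. For non-expansive chains, the corresponding question about the spectral gap can be answered by simulation.

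**Corollary 13.** *Let $\mathcal M$ be as in Theorem 3, and suppose that every spin of every $K_u$ occurs at $u$ in some feasible state. Given $\delta\in(0,1)$, one can distinguish $\lambda\ge\delta$ from $\lambda\le\delta/(2000q^2n^3)$, with probability at least $\frac34$, by simulating an expected $\operatorname{poly}(n,q,1/\delta)$ steps of $\mathcal M$ from states of one's choice. No feasible state need be known.*

*Proof.* Lemma 6 used only (1), so it holds on all of $\mathcal X$. Start the process pinned at $u$ from any configuration with $x_u=a$. It can be simulated by running $\mathcal M$ at Poisson times and discarding changes at $u$.

Stop at a uniform time in $[0,t]$, and then take one step of $\mathcal M$. Comparing with a copy started from $\pi(\cdot\mid x_u=a)$, Lemma 6 shows that the spin at $u$ is now $b$ with probability within $n/t$ of $Q_u(a,b)$. Independent repetitions therefore estimate all entries of all the $Q_u$ to within $\varepsilon$, with probability at least $\frac34$, in $\operatorname{poly}(n,q,1/\varepsilon)$ expected steps.

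By reversibility, $Q_u$ has the same eigenvalues as the symmetric matrix with entries $(Q_u(a,b)Q_u(b,a))^{1/2}$. Substituting the estimates changes these eigenvalues by at most $q\sqrt{2\varepsilon}$. So we can estimate $\gamma$ to within $\delta/4$. By Theorem 3, the two cases have $\gamma\ge\delta$ and $\gamma<\delta/2$. □

## 5 Removing the condition when there are two spins

We now prove Theorem 4, and assume its hypotheses throughout. The argument is in the spirit of Feder's study of non-expansive maps of the hypercube [7].

Write $x^i$ for $x$ with its $i$th spin flipped. Site $i$ is *free* in $x\in\Omega$ if $P(x,x^i)>0$, or equivalently if $x^i\in\Omega$. Call a pair $x,y\in\Omega$ *locked* if no site at which they disagree is free in either. This includes the case $x=y$.

In a locked pair, every disagreeing site has $\delta_i(x,y)=1$. By (1), all other sites have $\delta_i(x,y)=0$. Hence *the two states of a locked pair have the same free sites.*

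**Proposition 14.** *If $x,y\in\Omega$ are not locked, then some site at which they disagree is free in $x$.*

*Proof.* Suppose not. Starting from $y$, flip free sites which disagree with $x$ for as long as possible. At least one flip is made. Let the last be at $i$, and let it produce $y'$. Then $x,y'$ are locked and $i$ is free in $y'$. So $i$ is free in $x$, although $x_i\ne y_i$. This is a contradiction. □

*Proof of Theorem 4.* Let $x,y\in\Omega$ be adjacent. After one coupled step they have transition distance at most 3. Transition distance is at least Hamming distance and has the same parity. The two are equal when the Hamming distance is at most 1. They therefore agree on all pairs at transition distance at most 3.

So the chain on $\Omega$ has $\beta\le1$ for transition distance. By Theorem 1, it remains to bound its diameter $D$.

Let $x,y\in\Omega$ disagree on a set $T$ of size $k\ge1$. If they are not locked, one flip reduces their Hamming distance. Suppose they are locked, and follow a path of flips from $x$ to $y$. While the pair is locked, the next flip is outside $T$ and is available to both states, so we apply it to both. The path eventually flips a site of $T$, so we reach an unlocked pair $x^*,y^*$ which still disagrees exactly on $T$. By Proposition 14, some $u\in T$ is free in $x^*$.

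We now shorten this route. By repeated use of Proposition 14, at most $\mathrm d(x,x^*)\le n-k$ flips, all outside $T$, take $x$ to a state $x'$ which is locked with $x^*$. Then $u$ is free in $x'$. Apply these flips to both $x$ and $y$ for as long as that pair is locked. It becomes unlocked at the latest when the first state reaches $x'$, and one more flip then reduces the Hamming distance. Since every flip can be reversed,
$$D\le\sum_{k=1}^n\big(2(n-k)+1\big)=n^2.$$

Finally, suppose $\mathcal M$ has heat-bath form. We show that distinct states cannot be locked, so that $D\le n$ by Proposition 14. Otherwise the argument above gives a locked pair $x,y$ disagreeing on $T$, and sites $j\notin T$ and $u\in T$, such that $x^j$ and $(x^j)^u$ lie in $\Omega$. Let $w=x^u$, which is not in $\Omega$. Applying (1) twice gives
$$\sum_i\big(\delta_i(x,w)+\delta_i(w,y)\big)\le|T|.$$
Each $i\in T$ contributes at least $\delta_i(x,y)=1$. Hence $\delta_j(x,w)=0$, that is, $\mu_j(w)=\mu_j(x)$. This distribution gives both spins positive probability, because $x$ and $x^j$ lie in $\Omega$. Since $\mu_j(w^j)=\mu_j(w)$, the chain can move from $w^j\in\Omega$ to $w$. This is impossible, as $\Omega$ is closed.

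Remark 5 shows that the order $n^2/p$ is attained. □
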